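\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks = true, linkcolor = blue, urlcolor = blue, citecolor = red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\Mat}[1]{\mathcal M_{#1}(\mathbb C)}
\newcommand{\Gr}{\mathcal G}
\newcommand{\supp}{\operatorname{supp}}

\title[Extremality of random and free positive maps]{A dimension threshold for the extremality of random and free positive maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Collins, Hayden and Nechita associated to a probability measure $\mu$ a map on $n\times n$ matrices which is $k$-positive exactly when $\mu^{\boxplus n/k}$ is supported in $[0,\infty)$. We ask whether these maps can be improved when this support starts at $0$. We assume that $\mu$ is compactly supported, has no atoms, and satisfies an edge condition which holds for the semicircle law.

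If $k(n-k)\geq4$, no improvement is possible: the map generates an extreme ray of the cone of $k$-positive maps into its von Neumann algebra, and its random matrix models are approximately extreme. For $n=2,3$, a nonzero completely positive map can always be subtracted. The cases $(n,k)=(4,1)$ and $(4,3)$ remain open.

As an application, the random positive maps close enough to the positivity threshold are indecomposable, and even atomic, for every $n\geq5$ and large output dimension. For Gaussian maps, indecomposability was known for $n>16$. For $n\geq 5$, the degree of any sum-of-squares certificate of positivity also diverges as the threshold is approached.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A positive map that is not completely positive gives a test for entanglement, and a $k$-positive map gives a test for Schmidt number larger than $k$. If a map is the sum of two others, each state that it detects is already detected by one of the summands. The tests that cannot be refined in this way are the extreme rays of the cone of $k$-positive maps. Extreme rays are hard to find. The usual examples, starting from the work of Choi and Lam \cite{cl}, have a special algebraic structure which allows one to compute their zeros; see for instance \cite{sc,bs}, and \cite{park} for recent optimal $k$-positive maps.

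Collins, Hayden and Nechita \cite{chn} constructed large families of $k$-positive maps from free probability and random matrices. They proved that their Gaussian positive maps on $\Mat n$ are indecomposable, for suitable parameters, when $n>16$. In this article we study how far their maps can be improved. The answer depends on the dimension of the Grassmannian of $k$-planes in $\mathbb C^n$.

Let us recall the construction. Fix integers $1\leq k<n$ and a compactly supported probability measure $\mu$ on $\mathbb R$. Write the tracial von Neumann algebra free product as
$$\tilde{\mathcal M}=\Mat n*L^\infty(\mu)=\Mat n\otimes\mathcal M,$$
and let $X\in L^\infty(\mu)$ be the identity function. The \emph{free map} $\Phi_\mu:\Mat n\to\mathcal M$ is the map with Choi matrix $X$. By \cite[Theorem 3.2]{chn}, it is $k$-positive if and only if $\min\supp(\mu^{\boxplus n/k})\geq0$. When this inequality is strict, one can subtract a small multiple of the map $A\mapsto\mathrm{Tr}(A)1$. We therefore consider \emph{critical} measures, those for which
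$$\min\supp(\mu^{\boxplus n/k})=0.$$
Every $\mu$ has exactly one critical translate. We call $\mu$ \emph{regular} if it is compactly supported, has no atoms, and satisfies
$$\int(x-x_-)^{-2}\,d\mu(x)=\infty,\qquad x_-=\min\supp(\mu).$$
Semicircle, arcsine and uniform laws are regular, as are the atomless Marchenko--Pastur laws and their reflections. The basic example of a regular critical measure is the semicircle law of mean $2\sqrt{k/n}$ and variance $1$.

Our first result concerns the free maps.

\begin{theorem}\label{thm:free}
Let $1\leq k<n$, and let $\mu$ be regular and critical.
\begin{enumerate}
\item If $k(n-k)\geq4$, then $\Phi_\mu$ is extreme: whenever $\Phi_\mu=\Psi+\Psi'$ with $k$-positive maps $\Psi,\Psi':\Mat n\to\mathcal M$, the map $\Psi$ is a scalar multiple of $\Phi_\mu$.
\item If $n\leq3$, then $\Phi_\mu$ is not extreme, and there is a nonzero completely positive map $\Psi:\Mat n\to\mathcal M$ such that $\Phi_\mu-\Psi$ is $k$-positive.
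\end{enumerate}
\end{theorem}

The first part applies to every $k<n$ once $n\geq5$. Only the pairs $(n,k)=(4,1)$ and $(4,3)$ are not covered by the theorem.

The same dichotomy holds in finite dimension. Let $C_d=U_d\Lambda_dU_d^*\in\Mat n\otimes\Mat d$, where $U_d$ is a Haar unitary and $\Lambda_d$ is a deterministic real diagonal matrix. We assume that the empirical eigenvalue distribution of $\Lambda_d$ tends to $\mu$, and that the largest distance from an eigenvalue to $\supp(\mu)$ tends to $0$. Shifted GUE matrices are covered by conditioning on their eigenvalues. Let $\Phi_{d,\varepsilon}:\Mat n\to\Mat d$ be the map with Choi matrix $C_d+\varepsilon I$. For critical $\mu$ and $\varepsilon>0$, it is almost surely $k$-positive for large $d$ \cite[Theorem 4.2]{chn}. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, normalized by $\|I\|_2=1$.

\begin{theorem}\label{thm:random}
Let $1\leq k<n$, and let $\mu$ be regular and critical.
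\begin{enumerate}
\item Suppose that $k(n-k)\geq4$. For every $\delta>0$ there is $\varepsilon_0>0$ such that, almost surely, the following holds for all large $d$ and all $\varepsilon\in(0,\varepsilon_0]$. Whenever $\Phi_{d,\varepsilon}=\Psi+\Psi'$ with $\Psi,\Psi'$ both $k$-positive, the Choi matrix of $\Psi$ satisfies
$$\min_{0\leq\lambda\leq1}\|C_\Psi-\lambda C_d\|_2\leq\delta.$$
\item Suppose that $n\leq3$. There is $c>0$ such that, for every $\varepsilon>0$, almost surely for large $d$, some projection $q_d$ of rank at least $nd/2$ makes $C_d+\varepsilon I-cq_d$ the Choi matrix of a $k$-positive map.
\end{enumerate}
\end{theorem}

We apply this rigidity to entanglement detection. A positive map is \emph{atomic} if it is not of the form $\Psi+\Psi'\circ\top$ with $\Psi,\Psi'$ both $2$-positive, where $\top$ is the transposition. Atomic maps are indecomposable, so they detect entangled states with positive partial transpose (PPT). A \emph{certificate of degree $r$} for a map $\Phi$ is an identity
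$$\Phi(\psi\psi^*)=\sum_iF_i(\psi)F_i(\psi)^*\qquad(\psi\in\mathbb C^n,\ |\psi|=1),$$
where the $F_i$ are matrix-valued polynomials in $\psi,\bar\psi$ of degree at most $r$. Decomposable maps have certificates of degree $1$.

\begin{theorem}\label{thm:indec}
Let $k=1$ and $n\geq5$, and let $\mu$ be regular and critical. For every $r\geq1$ there is $\varepsilon_r>0$ such that, for $0<\varepsilon\leq\varepsilon_r$, almost surely for large $d$:
\begin{enumerate}
\item The map $\Phi_{d,\varepsilon}$ is positive and atomic.
\item It has no certificate of degree $r$. Consequently, its Choi matrix has negative expectation in some state that passes level $r$ of the Doherty--Parrilo--Spedalieri hierarchy \cite{dps}, the extensions being taken on the factor $\mathbb C^n$.
\end{enumerate}
\end{theorem}

For Gaussian maps, this lowers the condition $n>16$ of \cite[Section 5]{chn} to $n\geq5$. We know of no earlier improvement of that condition. Unlike the range of parameters in \cite{chn}, our constants $\varepsilon_0$ and $\varepsilon_r$ come from a compactness argument and are not explicit.

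Nechita \cite{nec} extended the correlated witnesses of \cite{chn} to general spectra, and obtained PPT states of Schmidt number about $n/16$ or more. When input and output dimensions are equal and large, most positive maps are indecomposable by the volume estimates of \cite{swz}. In the opposite direction, Lee \cite{lee} showed that positive free maps with freely infinitely divisible $\mu$ detect no finite dimensional PPT state. This is consistent with our results: the summands in Theorem \ref{thm:free} must take values in $\mathcal M$, and the states in Theorem \ref{thm:indec} depend on $C_d$. Finally, Fang and Fawzi \cite[Theorem 2]{ff} give certificates of degree $O(\varepsilon^{-1/2})$, uniformly in $d$. Theorem \ref{thm:indec} shows that, for $n\geq5$, the dependence on $\varepsilon$ cannot be removed even for random maps.

The following heuristic explains the threshold. A standard way to prove that a witness is optimal is to show that its zeros span the whole space \cite{lkch}. Here the compressions $PXP$, with $P$ of rank $k$, have no kernel. Their spectral projections on $[0,h]$ have trace of order $h^{3/2}$, and change substantially when $P$ moves by $h^{1/4}$. The Grassmannian has real dimension $2k(n-k)$, so the approximate zeros have a total dimension of order $h^{(3-k(n-k))/2}$. This tends to infinity if $k(n-k)\geq4$, and to zero if $n\leq3$.

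The paper is organized as follows. Section \ref{sec:prelim} collects notation and standard facts. Section \ref{sec:free} studies the edge of the compressions and describes the maps dominated by $\Phi_\mu$. Section \ref{sec:random} treats the random model and proves the first parts of Theorems \ref{thm:free} and \ref{thm:random}. Their second parts are proved in Section \ref{sec:small}, and Theorem \ref{thm:indec} in Section \ref{sec:indec}.

\section{Choi matrices and free products: preliminaries}\label{sec:prelim}

Put $t=k/n$. Let $\Gr$ be the manifold of rank $k$ orthogonal projections in $\Mat n$, and let $\sigma$ be its unitarily invariant probability measure. The letter $K$ denotes constants that may change from line to line.

All von Neumann algebras carry a faithful normal tracial state $\tau$, and inclusions are unital and trace preserving. The operators affiliated with such an algebra form a $*$-algebra containing $L^1$ and $L^2$. In this $*$-algebra, injective elements are invertible, and the left and right supports of an element have the same trace.

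For a von Neumann algebra $\mathcal N$, write $\tilde{\mathcal N}=\Mat n\otimes\mathcal N$ and identify $A\in\Mat n$ with $A\otimes1$. The Choi matrix of $\Psi:\Mat n\to\mathcal N$ is $C_\Psi=\sum_{i,j}E_{ij}\otimes\Psi(E_{ij})$. For $V\in\tilde{\mathcal N}$ and $P\in\Gr$, we denote the blocks of $V$ by $V_{ij}\in\mathcal N$ and put $V_P=PVP$. \emph{Inverses and other functions of $V_P$ are always taken in the corner $P\tilde{\mathcal N}P$.}

The map $\Psi$ is $k$-positive if and only if $(C_\Psi)_P\geq0$ for all $P\in\Gr$; see \cite[Proposition 2.1]{chn}. The distribution of $t^{-1}X_P$ in its corner is $\mu^{\boxplus1/t}$ \cite[Lecture 14]{ns}. Thus $\mu$ is critical exactly when the spectrum of $X_P$ has minimum $0$.

A \emph{reduced word} in $\tilde{\mathcal M}$ is a product $x_1\cdots x_m$ of traceless letters taken alternately from $\Mat n$ and $L^\infty(\mu)$. Together with $1$, these words span a dense subspace of $L^2(\tilde{\mathcal M})$. For two reduced words, freeness gives
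\begin{equation}\label{eq:pair}
\tau(x_1\cdots x_m\,y_l\cdots y_1)=\begin{cases}\prod_{i=1}^m\tau(x_iy_i)&\text{if }l=m,\\0&\text{otherwise.}\end{cases}
\end{equation}
We also use the Haagerup inequality for free products \cite{rx}, for a single reduced word:
\begin{equation}\label{eq:haagerup}
\|x_1\cdots x_m\|\leq(2m+1)\max_i\frac{\|x_i\|}{\|x_i\|_2}\prod_{i=1}^m\|x_i\|_2.
\end{equation}

Let $\Pi$ be the orthogonal projection of $L^2(\tilde{\mathcal M})$ onto the closed span of the reduced words whose last letter lies in $L^\infty(\mu)$. It commutes with left multiplication by $\Mat n$. The projection $\eta\mapsto\Pi\eta+\tau(\eta)1$ commutes with left multiplication by $L^\infty(\mu)$. Hence, for $P,Q\in\Gr$ and $\eta=Q\eta\in L^2(\tilde{\mathcal M})$,
\begin{equation}\label{eq:comm}
\Pi(PXQ\eta)=PXQ\,\Pi\eta+\tau(\eta)PX-\tau(X\eta)P.
\end{equation}
The use of such finite rank commutators goes back to the work of Connes and of Linnell \cite{lin} on free groups. The next lemma is a variant of the arguments excluding zero divisors in \cite{cs,msw}.

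\begin{lemma}\label{lem:inj}
Suppose that $\mu$ has no atoms. If $A$ and $B$ are complex matrices of rank $k$, of sizes $k\times n$ and $n\times k$, then $AXB\in\Mat k\otimes\mathcal M$ is injective.
\end{lemma}

\begin{proof}
Let $P,Q\in\Gr$ project onto the ranges of $A^*$ and $B$. Let $Q-e$ and $P-e'$ be the right and left supports of $PXQ$, so that $\tau(e)=\tau(e')$. We must show that $e=0$. Apply \eqref{eq:comm} to $\eta=e$ and multiply on the left by $e'$. This gives $\tau(e)e'X=\tau(Xe)e'$. If $e\neq0$, then $X$ has an eigenvalue, a contradiction.
\end{proof}

\section{The free model at the threshold}\label{sec:free}

We first expand the resolvent of $X_P$ in reduced words, and use this to compare the edges of two compressions. We then show that, when $k(n-k)\geq4$, the Choi matrix of a map dominated by $\Phi_\mu$ is divisible by $X$.

\subsection{The resolvent of a compression}

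Suppose for the moment that $\mu$ is regular and that
\begin{equation}\label{eq:norm}
\supp(\mu)\subset(-1,\infty),\qquad\tau\big((X+1)^{-1}\big)=\tau\big((X+1)^{-2}\big)=1-t.
\end{equation}
We shall see that this is a normalization of criticality. For $\theta>0$ or $\theta$ near $0$ in $\mathbb C$, and for $P\in\Gr$, define
\begin{gather*}
g_\theta=(X+1+\theta)^{-1},\qquad G(\theta)=\tau(g_\theta),\qquad w(\theta)=1+\theta-\frac{1-t}{G(\theta)},\\
a_\theta=\frac{g_\theta}{G(\theta)}-1,\qquad b_P=\frac Pt-1,\qquad\alpha(\theta,\theta')=\frac{1-t}t\,\tau(a_\theta a_{\theta'}).
\end{gather*}
The elements $a_\theta$ and $b_P$ are traceless, and $\|a_\theta\|_2^2\|b_P\|_2^2=\alpha(\theta,\bar\theta)$. Put
$$\kappa=\frac{\tau(g_0^3)}{1-t}-1=\frac{\tau(g_0(g_0-1)^2)}{1-t}>0.$$
Taylor expansion at $0$ gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
G(\theta)=(1-t)(1-\theta)+O(\theta^2),\qquad w(\theta)=\kappa\theta^2+O(\theta^3),\\
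\alpha(\theta,\theta')=1-\frac\kappa t(\theta+\theta')+O(|\theta|^2+|\theta'|^2).
\end{gathered}
\end{equation}
Fix a sector $\Sigma=\{0<|\theta|<\theta_0,\ |\arg\theta|<\pi/3\}$ so small that $\alpha(\theta,\bar\theta)<1$ and $\operatorname{Re}\alpha(\theta,\theta')>0$ for $\theta,\theta'\in\Sigma$. By Cauchy--Schwarz, $|\alpha|<1$ on $\Sigma^2$.

We also have $\alpha(\theta,\theta)<1$ for all real $\theta>0$. Indeed, $\alpha(0,0)=1$ and
$$\frac d{d\theta}\tau(a_\theta^2)=-2\,\frac{\tau(g_\theta)\tau(g_\theta^3)-\tau(g_\theta^2)^2}{\tau(g_\theta)^3}<0.$$
The next formula is a version for compressions of Haagerup's expansion of the resolvent of a free sum; see \cite{leh}.

\begin{lemma}\label{lem:res}
Assume \eqref{eq:norm}. For $\theta\in\Sigma\cup(0,\infty)$ and $P\in\Gr$,
\begin{equation}\label{eq:res}
R_P(\theta):=(X_P+w(\theta))^{-1}=G(\theta)\big(1+a_\theta+b_P+a_\theta b_P+b_Pa_\theta+\cdots\big),
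\end{equation}
where the sum runs over all alternating words in $a_\theta,b_P$ and converges in norm. The operator $X_P$ is positive and injective in its corner, its spectrum contains $0$, and $\tau(X_P^{-1})=1-t$.
\end{lemma}

\begin{proof}
Convergence follows from \eqref{eq:haagerup}. Dropping the indices, the right-hand side of \eqref{eq:res} is
$$R=G(1+b)(1-ab)^{-1}(1+a)=G(1+a)(1-ba)^{-1}(1+b),$$
so $R=PRP$. We have $X+w=G^{-1}[(1+a)^{-1}-(1-t)]$ and $tPb=(1-t)P$. Therefore
$$P(X+w)R=P[t-(1-t)a](1-ba)^{-1}(1+b)=tP(1+b)=P.$$
Symmetrically, $R(X+w)P=P$. This proves \eqref{eq:res}.

Since $w(0)=0$ and $w(\theta)\sim t\theta$ at $+\infty$, the function $w$ takes every positive value on $(0,\infty)$. Hence $X_P\geq0$. Letting $\theta\downarrow0$ in $\tau(R_P(\theta))=G(\theta)$ gives injectivity and $\tau(X_P^{-1})=1-t$. If $0$ were outside the spectrum, we would have $G(\theta)-G(0)=O(w(\theta))$, contrary to \eqref{eq:taylor}.
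\end{proof}

Now let $\mu$ be any regular critical measure, and put $y_u=(X-x_-+u)^{-1}$ for $u>0$. The ratio $\tau(y_u)^2/\tau(y_u^2)$ tends to $1$ as $u\to\infty$. It tends to $0$ as $u\to0$, because the unit vectors $y_u/\|y_u\|_2$ of $L^2(\mu)$ tend to $0$ almost everywhere, hence in $L^1(\mu)$. Choose $u$ at which the ratio is $1-t$, and put $c=(1-t)/\tau(y_u)$. Then $X'=(cy_u)^{-1}-1$ satisfies \eqref{eq:norm}, so its law is critical by Lemma \ref{lem:res}. The difference $X-cX'$ is a scalar, and it vanishes since both laws are critical.

Our theorems are invariant under dilations of $\mu$. \emph{We therefore assume \eqref{eq:norm} from now on.}

\subsection{Correlations at the edge}

The positive operators
$$D_P^h=\sqrt h\,(X_P^2+h^2)^{-1}\in P\tilde{\mathcal M}P,\qquad h>0,$$
will replace the zeros of a witness. By functional calculus,
\begin{equation}\label{eq:kill}
\|(D_P^h)^{1/2}X_P\|\leq h^{1/4}.
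\end{equation}
For small $h$, by \eqref{eq:taylor}, there is $\theta_h\in\Sigma$ with $w(\theta_h)=\mathrm ih$ and $\theta_h\sim e^{\mathrm i\pi/4}\sqrt{h/\kappa}$. Then
\begin{equation}\label{eq:D}
D_P^h=\frac{R_P(\bar\theta_h)-R_P(\theta_h)}{2\mathrm i\sqrt h}.
\end{equation}

\begin{lemma}\label{lem:edge}
The trace $\tau(D_P^h)$ does not depend on $P$, and tends to $m_0=(1-t)/\sqrt{2\kappa}>0$ as $h\to0$. For small $h$ and all $P\neq Q$ in $\Gr$,
\begin{equation}\label{eq:edge}
\tau\big(\mathbf 1_{[0,h]}(X_P)\big)\leq Kh^{3/2},\qquad0\leq\tau(D_P^hD_Q^h)\leq K\|P-Q\|_2^{-6},
\end{equation}
where $K$ depends only on $\mu$ and $t$.
\end{lemma}

\begin{proof}
The first assertion follows from $\tau(D_P^h)=-h^{-1/2}\operatorname{Im}G(\theta_h)$. The first inequality follows from $\mathbf 1_{[0,h]}(X_P)\leq2h^{3/2}D_P^h$. For the second, put
\begin{equation}\label{eq:chi}
\chi=\chi(P,Q)=\frac t{1-t}\,\tau(b_Pb_Q)=1-\frac{\|P-Q\|_2^2}{2t(1-t)}\in[-1,1].
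\end{equation}
Summing over alternating words with \eqref{eq:pair}, we obtain
$$\tau\big(R_P(\theta)R_Q(\theta')\big)=G(\theta)G(\theta')\,\frac{(1+\tau(a_\theta a_{\theta'}))(1+\tau(b_Pb_Q))}{1-\chi\,\alpha(\theta,\theta')}.$$
On $\Sigma^2$ we have $|1-\chi\alpha|\geq(1-\chi)/2$, using $|\alpha|<1$ if $\chi\geq0$ and $\operatorname{Re}\alpha>0$ if $\chi<0$. The mixed derivative $\partial_\theta\partial_{\theta'}$ of this expression is thus bounded by $K(1-\chi)^{-3}$. By \eqref{eq:D}, $-4h\,\tau(D_P^hD_Q^h)$ is the integral of that derivative over $[\theta_h,\bar\theta_h]^2$. The segment $[\theta_h,\bar\theta_h]$ lies in $\Sigma$ and has length $O(\sqrt h)$, which gives the bound.
\end{proof}

The kernel $\|P-Q\|_2^{-6}$ is integrable on $\Gr\times\Gr$ exactly when $2k(n-k)>6$. This is the source of the hypothesis $k(n-k)\geq4$.

\subsection{A finiteness property}

We need a weak form of Forster's theorem on radial isotropic position \cite{for}. We include a proof by the usual variational method.

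\begin{lemma}\label{lem:forster}
Let $x$ be a random nonzero vector in $\mathbb C^J$, and let $M\geq1$ be an integer. Suppose that $M+1$ independent copies of $x$ are linearly dependent with probability less than $M^{-M-1}$. Then there is an invertible matrix $B$ such that $v=Bx/|Bx|$ satisfies $\mathbb E|\langle y,v\rangle|^2\leq3/M$ for all unit vectors $y$.
\end{lemma}

\begin{proof}
We may assume that $|x|=1$; note that $J>M$. If $M+1$ vectors lie within distance $\rho$ of an $M$-dimensional subspace, the matrix with these columns has a singular value at most $\rho\sqrt{M+1}$. For some $\rho\in(0,1)$, the latter event still has probability less than $M^{-M-1}$. Hence $\mathbb P(\operatorname{dist}(x,F)<\rho)\leq1/M$ for every $M$-dimensional subspace $F$.

Let $0<A\leq I$ have eigenvalues $e^{-s_1}\leq\dots\leq e^{-s_J}$. Taking for $F$ the span of the first $M$ eigenvectors gives
$$\mathbb E\log\langle x,Ax\rangle\geq-\frac{s_1}M-s_{M+1}+2\log\rho\geq\frac2M\log\det A+2\log\rho.$$
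So $\mathbb E\log\langle x,Ax\rangle-\frac3M\log\det A$ attains its minimum on $\{0<A\leq I\}$, say at $A=B^2$ with $B>0$. Its derivative along $B(I-s\,yy^*)B$ at $s=0^+$ equals $3/M-\mathbb E|\langle y,v\rangle|^2$, and is nonnegative.
\end{proof}

The next proposition is the main step. In the rest of this section, $\mathcal N$ is any tracial von Neumann algebra containing $\mathcal M$.

\begin{proposition}\label{prop:finite}
Assume $k(n-k)\geq4$. Let $\xi(P)=\sum_{l=1}^Lu_l(P)\xi_l$, where $\xi_l\in\tilde{\mathcal N}$ and the $u_l$ are bounded Borel functions on $\Gr$. Suppose that $\xi(P)\xi(P)^*\leq KX_P$ for all $P$. Then
$$\zeta(P):=X_P^{-1}\xi(P)\in L^2(\tilde{\mathcal N}),$$
and every Borel set $\Omega\subset\Gr$ of positive measure has a subset of positive measure on which the values of $\zeta$ span a finite dimensional space.
\end{proposition}

\begin{proof}
We have $\xi(P)=P\xi(P)$ and $\zeta(P)\zeta(P)^*\leq KX_P^{-1}$. By Lemma \ref{lem:res}, $\zeta$ is bounded in $L^2$. It is Borel with separable range, being the pointwise limit in $L^2$ of $(X_P+h)^{-1}\xi(P)$ as $h\downarrow0$.

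Let $\nu$ be the normalized restriction of $\sigma$ to $\Omega$, and suppose that the conclusion fails. Fix $M\geq1$. If $P_0,\dots,P_M$ are independent with law $\nu$, then $\zeta(P_0),\dots,\zeta(P_M)$ are almost surely linearly independent, by Fubini's theorem.

\smallskip
\emph{Step 1: scalar coordinates.} Since $X$ is injective, we can choose $y_2,y_3,\ldots\in\tilde{\mathcal N}$ such that the functionals $\eta\mapsto\tau(X\eta y_j)$ separate the points of the closed span of the range of $\zeta$. Put
$$f_1(P)=1,\qquad f_j(P)=\tau(X\zeta(P)y_j)\quad(j\geq2).$$
For $J$ large enough, the random row vector $f=(f_1,\dots,f_J)$ satisfies the hypothesis of Lemma \ref{lem:forster} under $\nu$.

\smallskip
\emph{Step 2: a relation modulo $X_P$.} Let $\mathcal E:L^2(\tilde{\mathcal N})\to L^2(\tilde{\mathcal M})$ be the conditional expectation. For $j\geq2$, the vector $\eta=\mathcal E(\zeta(P)y_j)$ satisfies
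$$\eta=P\eta,\qquad X_P\eta=\mathcal E(\xi(P)y_j),\qquad\tau(X\eta)=f_j(P).$$
Apply \eqref{eq:comm} with $Q=P$, and multiply on the right by $P$:
$$f_j(P)P=-\big[\Pi\mathcal E(\xi(P)y_j)\big]P+X_P\big[(\Pi\eta)P+\tau(\eta)P\big].$$
Let $\omega_1,\dots,\omega_{L'}$, with $L'=n^2(L+1)$, list the matrix entries of $P$ and their products with the $u_l(P)$. We have shown that
\begin{equation}\label{eq:relation}
f_j(P)P=\sum_{l=1}^{L'}\omega_l(P)z_{lj}+X_P\eta_j(P),\qquad\sup_P\|\eta_j(P)\|_2<\infty,
\end{equation}
with $z_{lj}\in L^2(\tilde{\mathcal M})$ independent of $P$. Such a relation holds trivially for $j=1$. The number $L'$ depends neither on $M$ nor on $J$.

Relations of the form \eqref{eq:relation} are preserved by linear changes of coordinates of $f$. After the change given by Lemma \ref{lem:forster}, the norm $|f|$ is still bounded below, and $v=f/|f|$ satisfies
\begin{equation}\label{eq:spread}
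\iint|\langle v(P),v(Q)\rangle|^2\,d\nu(P)\,d\nu(Q)\leq3/M.
\end{equation}

\smallskip
\emph{Step 3: a dimension count.} Let $\tau_J=\mathrm{Tr}\otimes\tau$ on $\Mat J\otimes\tilde{\mathcal M}$. Let $e$ be the kernel projection of the $L'\times J$ matrix of affiliated operators $(z_{lj})$, so that $\tau_J(1-e)\leq L'$. Consider
$$\Gamma_h=\int v(P)^*v(P)\otimes D_P^h\,d\nu(P)\geq0.$$
By Lemma \ref{lem:edge}, $\tau_J(\Gamma_h)\to m_0$ as $h\to0$. By \eqref{eq:relation} and \eqref{eq:kill},
$$\tau_J(\Gamma_he)=\int|f(P)|^{-2}\,\big\|(D_P^h)^{1/2}X_P\,(\eta_1(P),\dots,\eta_J(P))\,e\big\|_2^2\,d\nu(P)\longrightarrow0.$$
On the other hand, $\tau_J(\Gamma_h(1-e))^2\leq L'\tau_J(\Gamma_h^2)$ by Cauchy--Schwarz. Using \eqref{eq:edge} and \eqref{eq:spread}, we obtain, for every $\rho>0$,
\begin{align*}
m_0^2&\leq KL'\iint\frac{|\langle v(P),v(Q)\rangle|^2}{\|P-Q\|_2^6}\,d\nu(P)\,d\nu(Q)\\
&\leq KL'\left(\frac3{M\rho^6}+\iint_{\|P-Q\|_2<\rho}\frac{d\nu(P)\,d\nu(Q)}{\|P-Q\|_2^6}\right),
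\end{align*}
where $K$ is the constant of Lemma \ref{lem:edge}. Let $M\to\infty$ and then $\rho\to0$. The kernel is integrable, so $m_0=0$, a contradiction.
\end{proof}

\subsection{Dominated maps}

We say that $X$ has a \emph{zero block in $\mathcal N$} if there are nonzero projections $e,e'\in\mathcal N$ such that $\tau(e)+\tau(e')=1$ and $eX_{ij}e'=0$ for all $i,j$.

\begin{proposition}\label{prop:rigid}
Assume that $k(n-k)\geq4$ and that $X$ has no zero block in $\mathcal N$. If $V=V^*\in\tilde{\mathcal N}$ satisfies $0\leq V_P\leq X_P$ for all $P\in\Gr$, then $V=\lambda X$ for some $\lambda\in[0,1]$.
\end{proposition}

\begin{proof}
Since $V_P^2\leq\|V\|X_P$, Proposition \ref{prop:finite} applies to $\xi(P)=V_P$. So there are a set $\Omega\subset\Gr$ of positive measure and a finite dimensional space $\mathcal Z\subset L^2(\mathcal N)$ containing all blocks of $\zeta(P)=X_P^{-1}V_P$ for $P\in\Omega$.

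Let $Y_1,\dots,Y_m$ be a basis of $\Mat k\otimes\mathcal Z$. For complex matrices $A$ and $B$ of sizes $k\times n$ and $n\times k$, consider the exterior product
$$\Delta(A,B)=AVB\wedge AXBY_1\wedge\dots\wedge AXBY_m.$$
It is a polynomial in $(A,B)$ with values in a finite dimensional space. If $B$ has rank $k$ and its range projection $P$ lies in $\Omega$, then
$$B^*VB=B^*XB\cdot(B^*B)^{-1}B^*\zeta(P)B,$$
so $\Delta(B^*,B)=0$. These matrices $B$ form a set of positive Lebesgue measure. Hence $\Delta(B^*,B)$ is the zero polynomial in $B,\bar B$, which means that $\Delta=0$.

When $A$ and $B$ have rank $k$, the vectors $AXBY_i$ are linearly independent by Lemma \ref{lem:inj}. There is thus a unique $Y(A,B)\in\Mat k\otimes\mathcal Z$ with
$$AVB=AXB\,Y(A,B).$$
By Cramer's rule, $Y(A,B)$ is holomorphic in $A$. By uniqueness, it is unchanged when $A$ is multiplied on the left by an invertible matrix. It therefore defines a holomorphic function on a complex Grassmannian, and so does not depend on $A$. We conclude that $VB=XB\,Y(B)$ for every $B$ of rank $k$.

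It follows that $(1-P)X^{-1}VP=0$ for all $P\in\Gr$. Since $1\leq k<n$, any orthogonal vectors $\varphi,\psi\in\mathbb C^n$ satisfy $P\varphi=0$ and $P\psi=\psi$ for some $P\in\Gr$. Thus $\varphi^*X^{-1}V\psi=0$ whenever $\varphi\perp\psi$, which forces $X^{-1}V=I_n\otimes z$ for some $z$ affiliated with $\mathcal N$. As $V$ is self-adjoint,
\begin{equation}\label{eq:z}
V_{ij}=X_{ij}z=z^*X_{ij}\qquad\text{for all }i,j.
\end{equation}

The operator $H=X_{11}^{1/2}$ is injective, since $X_{11}$ is a compression of a positive injective operator $X_P$. From $0\leq V_{11}\leq X_{11}$ we get $V_{11}=HTH$ with $T\in\mathcal N$ and $0\leq T\leq1$. Then $z=H^{-1}TH$, and \eqref{eq:z} says that $T$ commutes with every $H^{-1}X_{ij}H^{-1}$. So does each spectral projection $p$ of $T$, whence
$$pH^{-1}X_{ij}H^{-1}(1-p)=0.$$
If $p\neq0,1$, the left supports of $H^{-1}p$ and $H^{-1}(1-p)$ form a zero block. Hence $T$ is a scalar $\lambda\in[0,1]$, and $V=\lambda X$.
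\end{proof}

\section{The random matrix model}\label{sec:random}

In this section we exclude zero blocks in an ultraproduct of the random model. This gives extremality for the free and the random maps at once.

We use the strong asymptotic freeness theorem of Collins and Male \cite{cm}: almost surely, the normalized trace and the operator norm of every polynomial in $C_d$ and the $E_{ij}\otimes I_d$ converge to those of the same polynomial in $X$ and the $E_{ij}$. Fix $R>\max(1,\|X\|)$, so that $\|C_d\|\leq R$ for large $d$.

\subsection{Absence of zero blocks}

We need two consequences of Szarek's metric entropy estimates \cite[Theorem 5.11]{as}, valid for $0<\eta\leq1$ with a universal constant $K$. The rank $r$ projections of $\Mat d$ have an $\eta$-net, in operator norm, of size at most $(K/\eta)^{2r(d-r)}$. A $\|\cdot\|_2$-ball of radius $\eta$ has Haar measure at most $(K\eta)^{N^2}$ in the unitary group $\mathcal U_N$. The argument below is a volume comparison of the kind used in free entropy theory \cite{voi}.

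\begin{lemma}\label{lem:block}
Let $n\geq4$. For every $\delta\in(0,1/2]$ there is $\eta(\delta)>0$, depending only on $\delta,\mu,n,R$, such that almost surely, for large $d$,
\begin{equation}\label{eq:block}
\|(I_n\otimes e)C_d(I_n\otimes e')\|_2\geq\eta(\delta)
\end{equation}
for all projections $e,e'\in\Mat d$ whose ranks $r,r'$ satisfy $r+r'=d$ and $r,r'\geq\delta d$.
\end{lemma}

\begin{proof}
Put $N=nd$ and $\beta=\delta^2/n^2$. All balls refer to $\|\cdot\|_2$, and constants may depend on $\delta,\mu,n,R$.

We first bound the probability that $C_d$ lies in a given ball of radius $\eta\leq1$. By invariance, it is at most $\mathbb P(\|U_d\Lambda_d-\Lambda_dU_d\|_2\leq2\eta)$. Since $\mu$ has no atoms, there is $\gamma\in(0,1)$ with $\mu\otimes\mu(|x-y|\leq\gamma)<\beta$. For large $d$, at most $\beta N^2$ ordered pairs of eigenvalues of $\Lambda_d$ differ by at most $\gamma$. On the event above, $U_d$ is within $2\eta/\gamma$ of the unit ball of the space of matrices supported on these pairs. That space has real dimension at most $2\beta N^2$. The event is thus covered by $(3/\eta)^{2\beta N^2}$ balls of radius $3\eta/\gamma$, and its probability is at most
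\begin{equation}\label{eq:smallball}
K^{N^2}\eta^{(1-2\beta)N^2}.
\end{equation}

Next fix $e,e'$ and put $s=n^2rr'$. The map $Y\mapsto(I_n\otimes e)Y(I_n\otimes e')$ is an orthogonal projection of complex rank $s$ on $\Mat N$. Consider the squared norm of the image of $Y$ as a quadratic form on Hermitian matrices. It has eigenvalues in $[0,1]$, trace $s$, and rank at most $2s$. Hence at least $s/2\geq8rr'$ of its eigenvalues are at least $1/4$. A Hermitian matrix whose image has norm $O(\eta)$ therefore lies within $O(\eta)$ of a fixed real subspace of dimension $N^2-8rr'$.

Now let $e,e'$ run over $\eta$-nets, which gives at most $(K/\eta)^{4rr'}$ pairs, and sum over $r$. The Hermitian matrices of operator norm at most $R$ for which the left-hand side of \eqref{eq:block} can be smaller than $\eta$ are then covered by $K^{N^2}\eta^{-N^2+4\delta^2d^2}$ balls of radius $K\eta$. By \eqref{eq:smallball}, $C_d$ lies in their union with probability at most $K^{N^2}\eta^{2\delta^2d^2}$. For small $\eta$ this is at most $e^{-d^2}$, and the Borel--Cantelli lemma concludes.
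\end{proof}

\subsection{Extremality}\label{sub:typical}

For $j\geq2$, let $\mathcal T_j$ be the set of Hermitian matrices $W\in\Mat n\otimes\Mat d$, with any $d\geq j$, that have the following properties:
\begin{itemize}
\item $\|W\|\leq R$.
\item The joint moments of $W$ and the $E_{ij}\otimes I_d$ of order at most $j$ are within $1/j$ of the corresponding moments of $X$ and the matrix units.
\item $W$ satisfies the conclusion of Lemma \ref{lem:block} for $\delta=1/2,1/3,\dots,1/j$.
\end{itemize}
These sets are deterministic. For $n\geq4$, almost surely, each of them contains $C_d$ for all large $d$.

Given matrices $W_j\in\mathcal T_j$ of sizes $nd_j$, let $\mathcal N$ be the tracial ultraproduct of the $\Mat{d_j}$ along a free ultrafilter. The element $(W_j)\in\tilde{\mathcal N}$ has law $\mu$ and is free from $\Mat n$. We identify it with $X$, so that $\mathcal M\subset\mathcal N$. Nonzero projections $e,e'\in\mathcal N$ with $\tau(e)+\tau(e')=1$ lift to projections whose ranks add up to $d_j$ and are at least a fixed multiple of $d_j$. By \eqref{eq:block}, \emph{$X$ has no zero block in $\mathcal N$.}

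\begin{proof}[Proof of Theorem \ref{thm:free}(1)]
Embed $\mathcal M$ in such an algebra $\mathcal N$, and apply Proposition \ref{prop:rigid} to $V=C_\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(1)]
Fix $\delta>0$. It suffices to find $j$ such that the conclusion holds with any $W\in\mathcal T_j$ in place of $C_d$ and any $0<\varepsilon\leq1/j$. If there is no such $j$, we can find $W_j\in\mathcal T_j$, $\varepsilon_j\leq1/j$ and Hermitian matrices $V_j$ with
$$0\leq(V_j)_P\leq(W_j+\varepsilon_jI)_P\quad(P\in\Gr),\qquad\min_{0\leq\lambda\leq1}\|V_j-\lambda W_j\|_2>\delta.$$
By polarization, the $V_j$ are bounded in operator norm. They define an element $V\in\tilde{\mathcal N}$ with $0\leq V_P\leq X_P$ for all $P$, and with $V\neq\lambda X$ for all $\lambda\in[0,1]$. This contradicts Proposition \ref{prop:rigid}.
\end{proof}

\section{Input dimensions two and three}\label{sec:small}

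Assume now that $n\leq3$, so that $\Gr$ has real dimension $\ell\leq4$. We construct a large projection that almost annihilates the edges of all the compressions $X_P$. For small real $s>0$, put
$$H_s(P)=\big(w(s)(X_P+w(s))^{-1}\big)^{10},$$
and recall that $w(s)\sim\kappa s^2$.

\begin{lemma}\label{lem:interp}
For small $s>0$ there is a set $\mathcal S_s\subset\Gr$ of at most $Ks^{-12/5}$ points with the following property. For every $P\in\Gr$ there are scalars $c_Q$ with $\sum_Q|c_Q|\leq K$ and
\begin{equation}\label{eq:interp}
\Big\|H_s(P)-\sum_{Q\in\mathcal S_s}c_QH_s(Q)\Big\|\leq Ks^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $P_0\in\Gr$. Let $Z$ be a linear isometry from $\mathbb R^\ell$ onto the anti-Hermitian matrices that are off-diagonal with respect to $P_0$, and extend it complex linearly. For $z\in\mathbb C^\ell$, the matrix $P(z)=e^{Z(z)}P_0e^{-Z(z)}$ is an idempotent with $\tau(P(z))=t$. Hence
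$$\|P(z)\|_2^2=t+\tfrac12\|P(z)-P(z)^*\|_2^2=t+O(|z|^2).$$
By \eqref{eq:taylor}, there is $c>0$ such that the traceless matrix $b(z)=P(z)/t-1$ satisfies
$$\|a_s\|_2\|b(z)\|_2\leq1-cs\qquad\text{for }|z|\leq c\sqrt s.$$
By \eqref{eq:haagerup}, the series \eqref{eq:res}, with $b(z)$ in place of $b_P$, converges uniformly on this complex ball and has norm $O(s^{-2})$. Thus $z\mapsto H_s(P(z))$ extends holomorphically to the ball, with a bound independent of $s$ and $P_0$.

By the Cauchy estimates, its Taylor polynomial of degree $19$ approximates it within $O((s^{1/10})^{20})=O(s^2)$ for $|z|\leq s^{3/5}$. Fix a finite subset of the real unit ball on which polynomials of degree at most $19$ can be uniquely interpolated, and dilate it by $s^{3/5}$. Lagrange interpolation at these nodes gives \eqref{eq:interp} for all $P=P(z)$ with $z$ real and $|z|\leq s^{3/5}$. Finally, $O(s^{-3\ell/5})$ such neighbourhoods cover $\Gr$.
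\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(2)]
Put $s_j=2^{-j}$ and $w_j=w(s_j)$. Define a projection $q\in\tilde{\mathcal M}$ by
\begin{equation}\label{eq:q}
1-q=\bigvee_{j\geq j_0}\ \bigvee_{Q\in\mathcal S_{s_j}}\mathbf 1_{(-\infty,\,s_j^{9/5}]}(X_Q).
\end{equation}
By \eqref{eq:edge}, the traces of the projections on the right add up to at most $K\sum_{j\geq j_0}s_j^{27/10-12/5}$. Fix $j_0$ so large that this is at most $1/4$.

For $j\geq j_0$ and $Q\in\mathcal S_{s_j}$, we have $\|H_{s_j}(Q)q\|\leq(w_js_j^{-9/5})^{10}\leq Ks_j^2$. By \eqref{eq:interp}, such a bound holds for every $P\in\Gr$. Consequently
\begin{equation}\label{eq:tail}
\|\mathbf 1_{(-\infty,w_j]}(X_P)\,q\|\leq2^{10}\|H_{s_j}(P)q\|\leq Ks_j^2.
\end{equation}
Splitting the spectrum of $X_P$ at the points $w_j$, we get, for every $\varepsilon>0$,
\begin{equation}\label{eq:inverse}
\|q(X_P+\varepsilon)^{-1}q\|\leq w_{j_0}^{-1}+K\sum_{j\geq j_0}w_{j+1}^{-1}s_j^4=:K_0<\infty.
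\end{equation}
This means that $PqP\leq K_0(X_P+\varepsilon P)$. Letting $\varepsilon\to0$, we see that $\Phi_\mu-\Psi$ is $k$-positive, where $\Psi$ is the completely positive map with Choi matrix $q/K_0\neq0$.

It remains to note that $\Psi$ is not a multiple of $\Phi_\mu$. Indeed, \eqref{eq:norm} gives $\tau(g_0^2X)=0$, so $X$ is not semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(2)]
Fix $\varepsilon\in(0,1)$, an integer $j_1\geq j_0$ with $w_{j_1}\leq\varepsilon$, and a finite $\varepsilon/(2R+4)$-net of $\Gr$ in operator norm. Define $q_d$ by \eqref{eq:q}, with $C_d$ in place of $X$ and $j_0\leq j\leq j_1$.

Only finitely many elements of $\Gr$ are now involved: those of the net and of the sets $\mathcal S_{s_j}$. By strong convergence, the following holds almost surely for large $d$. The corresponding compressions of $C_d$ are bounded below by $-w_{j_1}/2$. The estimates \eqref{eq:interp} hold for $C_d$, with $2K$ in place of $K$, for $P$ in the net and $s=s_{j_0},\dots,s_{j_1}$. The rank of $q_d$ is at least $nd/2$.

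We obtain \eqref{eq:tail} for $C_d$ and $q_d$ as before, for $P$ in the net and $j_0\leq j\leq j_1$. In \eqref{eq:inverse}, the part of the spectrum below $w_{j_1}$ now contributes at most $Ks_{j_1}^4/\varepsilon\leq K$. Hence $Pq_dP\leq K_1(C_d+\varepsilon I)_P$ on the net, with $K_1\geq1$ independent of $\varepsilon$. By the choice of the net, all the compressions of $C_d+2\varepsilon I-q_d/K_1$ by elements of $\Gr$ are positive. Take $c=1/K_1$.
\end{proof}

\section{Indecomposability and sums of squares}\label{sec:indec}

In this section $k=1$ and $n\geq5$. By extremality, atomicity reduces to the following computation.

\begin{lemma}\label{lem:two}
Neither $\Phi_\mu$ nor $\Phi_\mu\circ\top$ is $2$-positive.
\end{lemma}

\begin{proof}
Let $P=E_{11}$. By \eqref{eq:kill}, Lemma \ref{lem:edge} and Cauchy--Schwarz, $\tau(D_P^hX_P)\to0$ as $h\to0$.

If $\Phi_\mu$ were $2$-positive, we would have $X_{1j}X_{j1}\leq\|X\|X_{11}$ for all $j$. Then $PX^2P\leq n\|X\|X_P$, so $\tau(D_P^hX^2)\to0$. However, \eqref{eq:res} gives $\tau(R_P(\theta)X^2)=\tau(g_\theta X^2)$. By \eqref{eq:D}, $\tau(D_P^hX^2)$ tends to $\tau(g_0^2X^2)/\sqrt{2\kappa}>0$.

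If $\Phi_\mu\circ\top$ were $2$-positive, we would have $X_{21}X_{12}\leq\|X\|X_{11}$. Then $\tau(D_P^hY)\to0$ for $Y=E_{12}XPXE_{21}$. With $x=X-\tau(X)$, we can write
$$Y=t\,E_{12}\,x\,b_P\,x\,E_{21}+t\,E_{12}\big(x^2-\tau(x^2)\big)E_{21}+t\,\tau(x^2)P.$$
The first two terms are reduced words beginning with $E_{12}$, and $\tau(b_PE_{12})=0$. By \eqref{eq:pair}, they pair to zero with every term of \eqref{eq:res}. Hence $\tau(D_P^hY)\to t\,\tau(x^2)m_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indec}]
Positivity is \cite[Theorem 4.2]{chn}. As in Section \ref{sub:typical}, it suffices to rule out, for each of the two assertions, a sequence of counterexamples with Choi matrices $W_j+\varepsilon_jI$, where $W_j\in\mathcal T_j$ and $0<\varepsilon_j\leq1/j$. Let $\mathcal N$ be the associated ultraproduct.

(1) Suppose that these maps are of the form $\Psi_j+\Psi_j'\circ\top$, with $\Psi_j,\Psi_j'$ both $2$-positive. The summands are uniformly bounded, so $\Phi_\mu=\Psi+\Psi'\circ\top$ with $2$-positive maps $\Psi,\Psi':\Mat n\to\mathcal N$. By Proposition \ref{prop:rigid}, both summands are nonnegative multiples of $\Phi_\mu$. One of them is nonzero, which contradicts Lemma \ref{lem:two}.

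(2) Suppose that these maps have certificates of degree $r$. Let $u_1,\dots,u_L$ be a basis of the polynomial functions of degree at most $r$ on the unit sphere of $\mathbb C^n$, orthonormal for the uniform probability measure. A certificate can be written as $\sum_{l,l'}u_l\bar u_{l'}\Gamma_{ll'}$ with a positive block matrix $\Gamma$. Integration over the sphere gives $\sum_l\Gamma_{ll}\leq(R+1)I$, so these block matrices are uniformly bounded. Passing to the ultraproduct and taking a square root of $\Gamma$, we obtain polynomials $F_1,\dots,F_L$ with coefficients in $\mathcal N$ such that
$$\Phi_\mu(\psi\psi^*)=\sum_{i=1}^LF_i(\psi)F_i(\psi)^*\qquad(|\psi|=1).$$

Choose a unit vector $\psi_P$ in the range of $P\in\Gr$ in a Borel way, and put $\xi_i(P)=P\otimes F_i(\bar\psi_P)$. Then $\sum_i\xi_i(P)\xi_i(P)^*=X_P$. Applying Proposition \ref{prop:finite} $L$ times, we find a set $\Omega$ of positive measure on which all the $\zeta_i(P)=X_P^{-1}\xi_i(P)$ lie in one finite dimensional subspace of $L^2(\tilde{\mathcal N})$. Thus the operators
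$$X_P^{-1}=\sum_i\zeta_i(P)\zeta_i(P)^*,\qquad P\in\Omega,$$
span a finite dimensional subspace of $L^1(\tilde{\mathcal N})$.

Fix $Q\in\Gr$. Since $R_P(\theta)\to X_P^{-1}$ in $L^1$ as $\theta\downarrow0$, formulas \eqref{eq:pair}, \eqref{eq:res} and \eqref{eq:chi} give
$$\tau\big(X_P^{-1}(a_0b_Q)^m\big)=(1-t)\,\chi(P,Q)^m,\qquad m\geq1.$$
The function $\chi(\cdot,Q)$ is real analytic and nonconstant on the connected manifold $\Gr$. Its powers are therefore linearly independent on $\Omega$, a contradiction.

For the last assertion, we use the duality theorem of \cite[Theorems 3 and 12]{ff}. A Hermitian matrix $W$ is nonnegative on all states passing level $r$ if and only if $|\psi|^{2(r-1)}\langle\psi\otimes y,W(\psi\otimes y)\rangle$ is a sum of squares of real-valued polynomials. By homogeneity, these polynomials have the form $\operatorname{Re}\langle y,F_i(\psi)\rangle$, with $F_i$ vector-valued of degree $r$. Averaging over the phase of $y$ and replacing $\psi$ by $\bar\psi$ yields a certificate of degree $r$ for the map with Choi matrix $W$. We have just excluded this for $W=C_d+\varepsilon I$.
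\end{proof}

When $k(n-k)=3$, the kernel in \eqref{eq:edge} has a logarithmically divergent integral, and neither of our two arguments applies. Moreover, failure of extremality does not imply decomposability. This leaves the following questions.

\begin{question}
Let $\mu$ be regular and critical. Is $\Phi_\mu$ extreme for $(n,k)=(4,1)$ and $(4,3)$, and does the answer depend on $\mu$? For $k=1$ and $n=2,3,4$, are the Gaussian maps $\Phi_{d,\varepsilon}$ indecomposable for small $\varepsilon>0$ and large $d$?
\end{question}

\end{document}
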